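# The Communication Budget for Global Stability of Dual-Ascent Model Predictive Control Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed model predictive control (MPC) by dual ascent, agents exchange a fixed number of messages per sampling period and carry the multipliers over to the next period. We ask how small this communication budget can be made without losing global stability of the disturbance-free closed loop. We consider the regularized, accelerated scheme of Belgioioso et al. (2022), whose warm start is not shifted, for linear agents with polytopic constraints and standard terminal conditions. Every budget is locally stabilizing, and a globally stabilizing budget can always be computed from rational data. However, it is undecidable whether a prescribed budget, such as one round, is globally stabilizing. This holds for two fixed agents, four coupling constraints and horizon three, when only one local state constraint set varies and optimal MPC reaches the origin in three steps. Consequently, no algorithm approximates the smallest globally stabilizing budget to within any function of that budget.

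## 1. Introduction

Vehicle formations, power networks and traffic systems consist of many subsystems that share limited resources. Model predictive control (MPC) handles such coupling by solving an optimal control problem (OCP) at every sampling instant. Dual decomposition distributes this computation: a coordinator prices the shared resources, and each agent plans against the prices. Every price update costs a round of communication, so in practice the iteration is truncated and resumed at the next instant.

Belgioioso et al. (2022) analyze this scheme for a regularized accelerated dual ascent algorithm. They prove local input-to-state stability when the number $\ell$ of rounds per period exceeds a threshold. In their formation example a single round already suffices, and they list the precise quantification of their stability bounds as future work.

In this paper, we ask whether the budget that a given system needs for global stability can be determined at all. Our main contribution is to show that it cannot, even approximately. For any nonempty finite set of budgets, we construct a system in which these budgets are globally stabilizing if and only if a Turing machine halts from every configuration. All other budgets are globally stabilizing. The machine enters only through local state constraints. It follows that every algorithm that always returns a sufficient budget demands arbitrarily many rounds on some systems for which one round is enough. We also establish what remains possible: a sufficient budget can be computed for every regularization parameter, and each stabilizing budget can be certified in finite time.

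Sufficient iteration counts are the central concern of time-distributed optimization. They are available for centralized methods (Liao-McPherson et al., 2020, 2022; Zanelli et al., 2021; Srikanthan et al., 2024) and for distributed ones (Stomberg et al., 2024; Pierer von Esch et al., 2026). Giselsson and Rantzer (2014) instead stop the iteration by an online test. On the negative side, Blondel et al. (2001) prove that global stability of saturated and continuous piecewise affine systems is undecidable, and Korda (2022) transfers this to neural network controllers. The closest result is due to Löfberg (2026), who proves that global stability of linear MPC is undecidable. Under the terminal conditions assumed here, optimal MPC is always stable on its feasible set, so the difficulty we exhibit is caused entirely by truncating the optimizer. To the best of our knowledge, this is the first undecidability result of that kind. Like Blondel et al. (2001), we combine the theorem of Hooper (1966) with a piecewise affine encoding of machines (Moore, 1990). The new ingredients are a self-sustaining cycle of outdated prices and a mechanism by which the plant detects the budget.

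*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_W^2=x^\top Wx$, and $\mathbf e_r$ is the $r$-th unit vector. Inequalities, minima, maxima, $[\xi]_+=\max\{\xi,0\}$ and $\mathrm{sat}(\xi)=\min\{[\xi]_+,1\}$ act componentwise. A polytope is a bounded polyhedron, specified by inequalities.

## 2. Problem Setting

We consider agents $x^i_{t+1}=A^ix^i_t+B^iu^i_t$, $i=1,\dots,M$, and the OCP

$$
\begin{aligned}
\min_{\xi,\nu}\quad&\frac12\sum_i\Big(\|\xi^i_N\|^2_{P^i}+\sum_{k=0}^{N-1}\big(\|\xi^i_k\|^2_{Q^i}+\|\nu^i_k\|^2_{R^i}\big)\Big)\\
\text{s.t.}\quad&\xi^i_{k+1}=A^i\xi^i_k+B^i\nu^i_k,\quad \xi^i_0=x^i,\quad \xi^i_N\in\mathcal X^i_f,\\
&\xi^i_k\in\mathcal X^i,\quad \nu^i_k\in\mathcal U^i,\quad \sum_i\big(E^i_u\nu^i_k+E^i_x\xi^i_k\big)\le\bar b,
\end{aligned}\tag{1}
$$

where $k=0,\dots,N-1$. We use the hypotheses of Belgioioso et al. (2022), with bounded constraint sets and with the conditions on the coupling constraints made explicit.

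**Assumption 1.** The following hold:

1. $Q^i,R^i,P^i\succ0$, $\bar b>0$, and $\mathcal X^i,\mathcal U^i$ are polytopes with the origin in their interior.
2. There are gains $K^i$ with $(A^i-B^iK^i)^\top P^i(A^i-B^iK^i)-P^i\preceq-Q^i-(K^i)^\top R^iK^i$.
3. Under $u^i=-K^ix^i$, each polytope $\mathcal X^i_f\ni0$ is invariant, and all local and coupling constraints hold on $\prod_i\mathcal X^i_f$. □

Eliminating the states gives

$$
\min_{u\in\mathcal Z(x)}f(u,x)\quad\text{s.t.}\quad Eu+Fx\le b,\tag{2}
$$

where $\mathcal Z(x)$ collects the local constraints, $E=[E^1\cdots E^M]$, and $f$ has Hessian $\mathrm{blkdiag}(H^i)\succ0$ in $u$. The agents can plan on the polytope $\mathcal D=\{x:\mathcal Z(x)\neq\emptyset\}$. It contains the set $\Gamma_N$ of states at which (2) is feasible.

## 3. Distributed Optimization Strategy

Given prices $\lambda$, the agents compute their plans and the resulting constraint residual,

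$$
u(\lambda,x)=\arg\min_{u\in\mathcal Z(x)}\{f(u,x)+\lambda^\top Eu\},\qquad g(\lambda,x)=Eu(\lambda,x)+Fx-b.
$$

Fix $\epsilon>0$ and a step size $\alpha\in(0,1/L)$, where

$$
L=\epsilon+\sum_i\|E^i(H^i)^{-1}(E^i)^\top\|.
$$

Such a step size is also admissible in Belgioioso et al. (2022). Their algorithm starts from $\lambda^{(0)}=\mu^{(0)}=\lambda$ and iterates

$$
\begin{aligned}
\mu^{(j+1)}&=\big[\lambda^{(j)}+\alpha\big(g(\lambda^{(j)},x)-\epsilon\lambda^{(j)}\big)\big]_+,\\
\lambda^{(j+1)}&=\mu^{(j+1)}+\zeta_j\big(\mu^{(j+1)}-\mu^{(j)}\big),
\end{aligned}\tag{3}
$$

with $\theta_0=1$, $\theta_{j+1}=(1+\sqrt{1+4\theta_j^2})/2$ and $\zeta_j=(\theta_j-1)/\theta_{j+1}$. Note that $\zeta_0=0$. Let $\mathcal T^\ell(\lambda,x)=\lambda^{(\ell)}$, and let $q(\lambda,x)$ be the first move of $u(\lambda,x)$. The closed loop is

$$
\lambda_t=\mathcal T^\ell(\lambda_{t-1},x_t),\qquad x_{t+1}=Ax_t+Bq(\lambda_t,x_t).\tag{4}
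$$

The set $\mathcal D$ is invariant whatever the prices, because a locally feasible plan can be shifted and extended by the terminal controller.

An *instance* consists of data satisfying Assumption 1, together with $\epsilon$ and $\alpha$ as above. A budget $\ell\ge1$ is *stabilizing* if the origin of (4) is asymptotically stable and attracts every initial condition $(x_0,\lambda_{-1})$ with $x_0\in\mathcal D$.

### 3.1 Convergence Analysis

Iteration (3) is the accelerated projected gradient method for the negative regularized dual function. This function is $\epsilon$-strongly convex, and its gradient $\epsilon\lambda-g(\lambda,x)$ is $L$-Lipschitz (Giselsson and Boyd, 2015). We denote its minimizer over $\lambda\ge0$ by $S(x)$, so that $\epsilon S(x)=[g(S(x),x)]_+$.

We need an estimate for the extrapolated iterates that is contractive for every budget. It follows from the energy argument of Beck and Teboulle (2009); see also Fercoq and Qu (2019).

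**Lemma 1.** Let $\psi$ be $\epsilon$-strongly convex with $(1/\alpha)$-Lipschitz gradient, and let $\lambda^*$ minimize it over $\lambda\ge0$. Run (3) with $-\nabla\psi$ in place of $g-\epsilon\lambda$. Then, for $j\ge1$,

$$
\|\mu^{(j)}-\lambda^*\|,\ \|\lambda^{(j)}-\lambda^*\|\le\min\{\vartheta,\eta_j\}\,\|\lambda^{(0)}-\lambda^*\|,
$$

where $\vartheta=\sqrt{1-\alpha\epsilon}$ and $\eta_j=4/((j+1)\sqrt{\alpha\epsilon})$. The same holds without the projection, for the unconstrained minimizer.

*Proof.* For every feasible $w$, the projected gradient step satisfies

$$
2\alpha\big(\psi(\mu^{(j+1)})-\psi(w)\big)\le\vartheta^2\|\lambda^{(j)}-w\|^2-\|\mu^{(j+1)}-w\|^2.\tag{5}
$$

Let $z_j=\theta_{j-1}\mu^{(j)}-(\theta_{j-1}-1)\mu^{(j-1)}$, so that $\lambda^{(j)}=(1-\theta_j^{-1})\mu^{(j)}+\theta_j^{-1}z_j$. Define

$$
\mathcal E_j=2\alpha\theta_{j-1}^2\big(\psi(\mu^{(j)})-\psi(\lambda^*)\big)+\|z_j-\lambda^*\|^2 .
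$$

Taking $j=0$ and $w=\lambda^*$ in (5) gives $\mathcal E_1\le\vartheta^2\|\lambda^{(0)}-\lambda^*\|^2$. For $j\ge1$, take $w=(1-\theta_j^{-1})\mu^{(j)}+\theta_j^{-1}\lambda^*$ and multiply (5) by $\theta_j^2$. Convexity and $\theta_j^2-\theta_j=\theta_{j-1}^2$ give $\mathcal E_{j+1}\le\mathcal E_j$.

Both $\mu^{(j)}$ and $\lambda^{(j)}$ are convex combinations of $z_1,\dots,z_j$, which yields the factor $\vartheta$. Strong convexity gives $\|\mu^{(j)}-\lambda^*\|^2\le\mathcal E_1/(\alpha\epsilon\theta_{j-1}^2)$. Since $\theta_j\ge\theta_{j-1}\ge(j+1)/2$, the factor $\eta_j$ follows. □

If $\bar s>0$ bounds $\|S(x)\|$ on $\mathcal D$, then $\|\lambda^{(j)}\|\le\vartheta\|\lambda^{(0)}\|+2\bar s$. Hence, for every budget, the prices in (4) enter the ball of radius

$$
\Lambda=3\bar s/(1-\vartheta)\tag{6}
$$

in finite time. Afterwards they remain in it, as do all intermediate iterates.

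## 4. Stability and Computability Analysis

We begin with what can be guaranteed and computed.

**Theorem 1** (Sufficient budgets). For every instance, the following hold.

1. The origin of (4) is locally exponentially stable for every $\ell\ge1$.
2. There is $\bar\ell$ such that every $\ell\ge\bar\ell$ is stabilizing. For rational data, such an $\bar\ell$ can be computed.
3. There is a procedure that, given rational data and $\ell$, terminates if and only if $\ell$ is stabilizing.

*Proof.* See Appendix A. □

Thus the budget affects stability only away from the origin, and the regularization need not be small. The reason for the latter is that dual regularization amounts to softening the coupling constraints, which is known to be compatible with stability (Scokaert and Rawlings, 1999).

Next, we show that the procedure in part 3 cannot be improved to a decision procedure. A *configuration* of a Turing machine consists of any internal state and any bi-infinite tape content. The machine is *mortal* if it halts from every configuration. Hooper (1966) proved that mortality is undecidable.

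**Theorem 2** (Reduction from mortality). Let $\mathcal F$ be a nonempty finite set of budgets. There are an integer $\bar T$ and an algorithm that maps each Turing machine to a rational instance with $2|\mathcal F|$ agents, $4|\mathcal F|$ coupling constraints and $N=3$, such that the following hold.

1. Only the sets $\mathcal X^i$ of $|\mathcal F|$ agents depend on the machine. All other data, including the dimensions, $\alpha$ and $\epsilon$, are fixed.
2. We have $\Gamma_N=\mathcal D=\prod_i\mathcal X^i$, and optimal MPC reaches the origin in at most three steps.
3. Every $\ell\notin\mathcal F$ is stabilizing. Each $\ell\in\mathcal F$ is stabilizing if and only if the machine is mortal.
4. Suppose the machine runs for at least $n$ steps from some configuration, where $2\le n\le\infty$. Then, for each $\ell\in\mathcal F$, some trajectory with $\lambda_{-1}=0$ violates a coupling constraint by at least $1/2$ at no fewer than $(n-1)/\bar T$ sampling instants.

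*Proof.* See Appendices B and C. □

The failures in Theorem 2 involve neither infeasibility of the OCP nor unusual initial prices. They also need not be monotone in the budget: for $\mathcal F=\{2\}$ and an immortal machine, one round is stabilizing and two are not.

**Corollary 1.** For rational instances, the following hold.

1. For each fixed $m\ge1$, it is undecidable whether $m$ is stabilizing. This remains true for two agents when only $\mathcal X^1$ varies.
2. Any algorithm that returns a stabilizing budget for every instance returns arbitrarily large values on instances for which all budgets are stabilizing. In particular, its output is not bounded by any function of the smallest stabilizing budget.
3. Among instances for which all budgets are stabilizing, no computable function of the data bounds the number of instants at which (4), with $\ell=1$ and $\lambda_{-1}=0$, violates a coupling constraint.

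*Proof.* For part 1, take $\mathcal F=\{m\}$.

For part 2, suppose the output is at most $m$ whenever all budgets are stabilizing, and take $\mathcal F=\{1,\dots,m\}$. The output is then at most $m$ exactly when the machine is mortal, which decides mortality.

For part 3, take $\mathcal F=\{1\}$ and let $n_0$ be the computed bound. If the machine is mortal, it runs for at most $\bar Tn_0+1$ steps from every configuration. This property implies mortality and can be checked on finitely many tape windows, so mortality would again be decidable. □

## 5. Illustrative Example

The plants in Theorem 2 are nilpotent, and the optimizer converges whenever the state is frozen. This section shows how their interconnection can nevertheless sustain a motion.

A *delay agent* has a finite set of scalar inputs, called *channels*, and its state stores its last two inputs, $x_t=(u_{t-1},u_{t-2})$. Each channel $a$ has a weight $\rho_a>0$. With $W=\mathrm{diag}(\rho_a)/3$, we set

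$$
R=W,\quad Q=\mathrm{blkdiag}(W,W),\quad P=\mathrm{blkdiag}(2W,W),\quad K=0,\quad \mathcal X_f=\{0\}.
$$

The input set $\mathcal U$ is a box with the origin in its interior. A channel may have finitely many *gates*, which are affine functions that are nonnegative on $\mathcal U$ and positive at the origin. They define

$$
\mathcal X=\{(v,v')\in\mathcal U\times\mathcal U:\ v_a\le\gamma(v')\text{ for every gate }\gamma\text{ of every channel }a\}.
$$

The coupling constraints read $G_0u_t+G_1u_{t-1}+G_2u_{t-2}\le\bar b$ with $\bar b>0$. Assumption 1 holds by inspection.

Let $N=3$. The terminal constraint forces $\nu_1=\nu_2=0$, so only $v=\nu_0$ is free. Since $v=0$ is locally feasible, $\mathcal D=\prod_i\mathcal X^i$. The cost is $\frac12\sum_a\rho_av_a^2$ plus a term independent of $v$. The left-hand sides of the coupling constraints at stages $0,1,2$ are

$$
G_0v+G_1u_{t-1}+G_2u_{t-2},\qquad G_1v+G_2u_{t-1},\qquad G_2v.\tag{7}
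$$

Write $\lambda^{r,k}$ for the price of row $r$ at stage $k$, and $G_{k,a}$ for the column of $G_k$ belonging to channel $a$. The response of channel $a$ is its *drive*

$$
-\frac1{\rho_a}\sum_{r,k}(G_{k,a})_r\,\lambda^{r,k},\tag{8}
$$

clipped to the interval allowed by its box and by its gates evaluated at $u_{t-1}$. This interval contains zero.

Now focus on $\pi=(\lambda^{1,0},\lambda^{1,1},\lambda^{2,0})$. For $d\in\mathbb R^3$, consider a channel with

$$
G_{0,a}=(d_1-d_2)\mathbf e_1+d_3\mathbf e_2,\qquad G_{1,a}=d_2\mathbf e_1,\qquad G_{2,a}=0.\tag{9}
$$

By (7), holding this channel at one pushes $\pi$ in the direction $d$. Its drive is $-\omega(\pi,d)/\rho_a$, where

$$
\omega(\pi,d)=\pi^\top d-\pi_1d_2 .
$$

Without the last term, a positive drive would always push $\|\pi\|$ down. That term reflects the unshifted warm start: resource use moves from stage 1 to stage 0, while its price stays behind. As in a thermodynamic cycle, the differential form $\omega(\pi,\mathrm d\pi)$ is not exact, and the drive can remain positive around a closed path.

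**Lemma 2** (Price cycle). There are rational points $p_0,p_1,\dots,p_{12}=p_0$ in $[1,\infty)^3$ such that, with $d_j=p_j-p_{j-1}$,

$$
\omega(p,d_j)\le-1/8\qquad\text{for all }p\in[p_{j-1},p_j].
$$

Moreover, $p_0=(1,1,\bar\nu)$ for some $\bar\nu$, $(d_{1,1},d_{1,2})=(1,0)$, and $|d_{j,2}|\le1$.

*Proof.* Let $(p_{j,1},p_{j,2})$ traverse the boundary of $[1,4]^2$ counterclockwise in unit steps, starting at $(1,1)$. Put

$$
\omega_j=p_{j,1}d_{j,1}+p_{j,2}d_{j,2}-p_{j,1}d_{j,2}.
$$

The three terms sum over $j$ to $3$, $3$ and $-9$, so $\sum_{j=1}^{12}(\omega_j+1/4)=0$. Setting $p_{0,3}=\bar\nu$ and $d_{j,3}=-(\omega_j+1/4)/\bar\nu$ therefore closes the path. As $\bar\nu\to\infty$,

$$
\omega(p_j,d_j)=\omega_j-\frac{p_{j,3}}{\bar\nu}\Big(\omega_j+\frac14\Big)\to-\frac14 .
$$

Since $\omega(d_j,d_j)\ge0$, the maximum over each segment is attained at $p_j$. Any large rational $\bar\nu$ works. □

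In the proof of Theorem 2, twelve channels of the form (9) take turns moving the prices around this cycle. The price $\lambda^{2,0}$ then stays high, which pushes further channels against their gates. These channels implement a clock and a Turing machine. The clock stops if the machine halts or if the price response reveals the wrong budget.

## 6. Conclusion

For warm-started dual-ascent MPC, a globally stabilizing communication budget can always be computed, but the smallest one can be neither computed nor approximated. This is a worst-case statement about the unshifted scheme. Our instances have a large fixed dimension, their state constraints have an unbounded number of facets, and their local behavior is stable for every budget. It remains open whether the problem becomes decidable when the local constraints act only on the inputs.

## Appendix A. Proof of Theorem 1

We use two standard facts. The solution of a strictly convex multiparametric quadratic program is continuous and piecewise affine, hence Lipschitz, on its polyhedral domain (Bemporad et al., 2002). First-order sentences over the reals with algebraic coefficients are decidable (Tarski, 1951).

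On $\mathcal D$, define

$$
V_\infty(x)=\min_{u\in\mathcal Z(x)}f(u,x),\qquad
V_\epsilon(x)=\min_{u\in\mathcal Z(x),\,y}\Big\{f(u,x)+\frac{\|y\|^2}{2\epsilon}:Eu+Fx\le b+y\Big\}.
$$

The minimizers are $u(0,x)$ and $(u(S(x),x),\epsilon S(x))$, respectively. They are Lipschitz in $x$ and vanish at $x=0$. For either value function $V$, the root $\sqrt V$ is a seminorm of the minimizer and $x$. It is therefore Lipschitz, and $\frac12\|x\|_Q^2\le V(x)\le C\|x\|^2$ for some $C$.

Shift an optimal plan and append the terminal control. By Assumption 1, the appended stage needs no slack. Hence

$$
V(x^+)\le V(x)-\tfrac12\|x\|_Q^2,\tag{10}
$$

where $x^+$ is the successor under the first move of that plan.

*Part 1.* Since $g(0,0)=-b<0$, the first step of (3) gives $\lambda^{(1)}=\mu^{(1)}=0$ for all $(\lambda,x)$ near the origin. Later iterates remain zero. The plant then follows the plan that defines $V_\infty$, and (10) gives local exponential stability.

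*Part 2.* Let $\phi=\sqrt{V_\epsilon}$. By (10) and Lipschitz continuity, there are $\beta\in(0,1)$ and $k>0$ such that, for all $x\in\mathcal D$ and all $\lambda$,

$$
\phi(Ax+Bq(\lambda,x))\le\beta\phi(x)+k\|\lambda-S(x)\|,\qquad\|S(x)\|\le k\phi(x).\tag{11}
$$

With $\phi_t=\phi(x_t)$ and $e_t=\|\lambda_t-S(x_t)\|$, Lemma 1 yields

$$
\phi_{t+1}\le\beta\phi_t+ke_t,\qquad e_{t+1}\le\eta_\ell(e_t+k\phi_t+k\phi_{t+1}).
$$

If $\eta_\ell<(1-\beta)/(4+4k^2)$, then $\phi_t+2ke_t$ decreases geometrically, so $\ell$ is stabilizing. Since (11) is a first-order sentence, rational $\beta$ and $k$ can be found by enumeration.

*Part 3.* Compute a rational upper bound $\Lambda$ for (6). For $t=1,2,\dots$, decide whether there is $r>0$ with both of the following properties, and stop if there is:

- $g(0,x)\le0$ whenever $x\in\mathcal D$ and $V_\infty(x)\le r$;
- $V_\infty(x_t)\le r$ and $\lambda_{t-1}=0$ whenever $x_0\in\mathcal D$ and $\|\lambda_{-1}\|\le\Lambda$.

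If the test succeeds, every trajectory reaches $\{V_\infty\le r\}\times\{0\}$. By (10), it stays there and converges. Conversely, if $\ell$ is stabilizing, convergence is uniform on compact sets because (4) is continuous. The proof of part 1 then shows that the test succeeds for large $t$. □

## Appendix B. Construction of the Instances

### B.1 Encoding the machine

The encoding below follows Moore (1990) and Blondel et al. (2001). Realizing a piecewise affine map through a difference of concave functions is familiar from inverse parametric optimization (Hempel et al., 2015).

**Lemma 3.** From a Turing machine one can compute a rational $K_0>0$ and maps $\Psi^\pm:\mathbb R^3\to\mathbb R^4$ with the following properties. Each component of $\Psi^\pm$ is a minimum of finitely many rational affine functions and takes values in $(0,1)$ on $[-1,1]^3$. The map $\Psi=(\Phi,\varphi)=K_0(\Psi^+-\Psi^-)$ takes values in $[0,1]^3\times[0,1]$, and:

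(a) if the machine runs for at least $n\le\infty$ steps from some configuration, there is $\xi\in[0,1]^3$ with $\varphi(\Phi^j(\xi))=1$ for $0\le j<n$;

(b) if some $\xi$ satisfies $\varphi(\Phi^j(\xi))>0$ for all $j\ge0$, the machine is not mortal.

*Proof.* Label the states and the symbols by integers in $\{0,\dots,\sigma-1\}$, and let $\beta=2\sigma+1$. Define

$$
\mathsf p_a(y)=(2a+1+y)/\beta,\qquad I_a=\mathsf p_a([0,1]).
$$

The intervals $I_a$ lie in $[1/\beta,1-1/\beta]$ and are at least $1/\beta$ apart. Encode an infinite word $a_0a_1\cdots$ by $\lim_j\mathsf p_{a_0}\circ\dots\circ\mathsf p_{a_j}(0)$. This code lies in $I_{a_0}$, at distance at least $\beta^{-2}$ from its endpoints. Encode a configuration in state $s$ by $(\mathsf p_s(1/2),\xi_2,\xi_3)$, where $\xi_2$ encodes the tape to the left of the head and $\xi_3$ encodes the rest, both read outward.

Suppose that in state $s$, on reading $a'$, the machine writes $a''$ and enters state $s'$. On each box $\mathsf R=I_s\times I_a\times I_{a'}$, this step is an affine map $\Phi_{\mathsf R}:\mathsf R\to[0,1]^3$. For a right or left move, respectively, it is

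$$
\big(\mathsf p_{s'}(\tfrac12),\ \mathsf p_{a''}(\xi_2),\ \mathsf p_{a'}^{-1}(\xi_3)\big)
\quad\text{or}\quad
\big(\mathsf p_{s'}(\tfrac12),\ \mathsf p_a^{-1}(\xi_2),\ \mathsf p_a\mathsf p_{a''}\mathsf p_{a'}^{-1}(\xi_3)\big).
$$

Let $\mathrm{slack}_{\mathsf R}(\xi)$ be the smallest slack in the six inequalities defining $\mathsf R$. Taking maxima over all these nonhalting boxes (zero if there are none), set

$$
\Phi(\xi)=\max_{\mathsf R}\big[\mathrm{sat}(\Phi_{\mathsf R}(\xi))-\beta\,\mathrm{dist}_\infty(\xi,\mathsf R)\mathbf 1\big]_+,\qquad
\varphi(\xi)=\max_{\mathsf R}\mathrm{sat}\big(\beta^2\mathrm{slack}_{\mathsf R}(\xi)\big).
$$

Then $\Phi=\Phi_{\mathsf R}$ on $\mathsf R$, and $\varphi=1$ at codes of nonhalting configurations. This proves (a).

For (b), the trajectory remains in the boxes. Decode $y\in[0,1]$ by repeatedly reading the label $a$ with $y\in I_a$ and applying $\mathsf p_a^{-1}$. If no label exists, pad the word with zeros. The word of $\mathsf p_a(y)$ is then $a$ followed by the word of $y$. Decoding thus turns the trajectory into an infinite run of the machine.

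Finally, differences of minima of rational affine functions are effectively closed under rational linear combinations, minima and maxima, because

$$
\min\{f_1-f_2,\ f_3-f_4\}=\min\{f_1+f_4,\ f_3+f_2\}-(f_2+f_4).
$$

So $\Psi$ is such a difference. Adding a common constant to both terms and dividing by a large $K_0$ gives $\Psi^\pm$. □

### B.2 The response of a single price

From now on $\alpha=1$. For $\chi\in[0,1)$, consider the scalar linear recursion

$$
\mu^{(j+1)}=(1-\chi)\lambda^{(j)}+g_j,\qquad\lambda^{(j+1)}=\mu^{(j+1)}+\zeta_j(\mu^{(j+1)}-\mu^{(j)}),\tag{12}
$$

with $\mu^{(0)}=\lambda^{(0)}$. Let $c_\ell(\chi)$ be the value of $\lambda^{(\ell)}$ when $\lambda^{(0)}=0$ and $g_j\equiv1$. It is a polynomial in $\chi$, and $c_{\ell+1}(0)\ge c_\ell(0)+1$. For $\chi>0$, Lemma 1 shows that these iterates lie in $(0,2/\chi)$ for $j\ge1$. It also shows that $\chi c_\ell(\chi)\to1$ as $\ell\to\infty$, uniformly on compact subsets of $(0,1)$.

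**Lemma 4.** Fix $m\ge1$.

(a) There are arbitrarily small rational $\chi>0$ with $\Delta:=\inf_{\ell\ne m}|c_\ell(\chi)-c_m(\chi)|>0$.

(b) There is $C_m$, depending only on $m$, such that for $1\le j\le m$ and every $\bar g\in\mathbb R$,

$$
\begin{aligned}
|\lambda^{(j)}-\lambda^{(0)}|,\ |\mu^{(j)}-\lambda^{(0)}|&\le C_m\max_{i<j}|g_i-\chi\lambda^{(0)}|,\\
\big|\lambda^{(m)}-(1-\chi c_m(\chi))\lambda^{(0)}-c_m(\chi)\bar g\big|&\le C_m\max_{i<m}|g_i-\bar g|.
\end{aligned}
$$

*Proof.* (a) For small $\chi_0$, we have $\chi c_m(\chi)<1/2$ on $[\chi_0/2,\chi_0]$. On this interval, $\chi c_\ell(\chi)>3/4$ for all but finitely many $\ell$. For each remaining $\ell\neq m$, the polynomial $c_\ell-c_m$ is nonzero at the origin. Choose $\chi$ outside the finitely many roots.

(b) The differences from $\lambda^{(0)}$ obey (12) from zero, with forcing $g_i-\chi\lambda^{(0)}$. The coefficients of the first $m$ steps are bounded uniformly in $\chi$, so both estimates follow by linearity. □

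### B.3 One block for each budget

For each $m\in\mathcal F$, we build a block of two delay agents with four coupling rows of its own. The instance is the collection of these blocks. They share only $\alpha=1$ and $\epsilon$, so (4) is the product of their closed loops.

Let $\kappa=1/(20|\mathcal F|)$, and call $\sum_k\|G_{k,a}\|^2/\rho_a$ the *load* of channel $a$. We choose rational parameters in the following order.

1. Choose $\chi\le\kappa$ as in Lemma 4(a), and put $c'=c_m(\chi)$.
2. Choose $\bar\rho$ such that twelve channels (9) of weight $\bar\rho$ have total load at most $\kappa$ whenever their directions are within distance one of $d_1,\dots,d_{12}$.
3. Choose a large integer $\tau$, and put $T=12\tau+3$.
4. Choose a small $\epsilon<\chi$, common to all blocks. Put $c=c_m(\epsilon)$, $h=\chi-\epsilon$ and $\bar r=1/h$.
5. Choose $s_1>0$ with $s_1+3s_1/(\chi(1-\vartheta))\le1/4$. Then $c's_1<\bar r$.
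6. Choose $0<s_2<s_1\min\{1,\chi\Delta/4\}$ so small that
$$
\min\Big\{\frac r{c's_1},\ \frac{\bar r-r}{\bar r-c's_1}\Big\}\le1-2s_2\quad\text{whenever }|r-c's_1|\ge\frac{\Delta s_1}2.\tag{13}
$$
7. Choose a small $\delta\in(0,1/2]$.

The requirements on $\tau$ and $\epsilon$ appear in the proof of Lemma 7. The constant in a term $O(\delta)$ may depend on choices 1–6, but never on $\delta$, the machine, the budget or time.

Split the times $2,\dots,T-2$ into the intervals $J_j=\{2+(j-1)\tau,\dots,1+j\tau\}$, $j=1,\dots,12$. Let $D_t=d_j$ if $t\bmod T\in J_j$, and $D_t=0$ otherwise. Define

$$
\Pi_t=\tau p_0+\sum_{s=0}^tD_s-D_{t,2}\mathbf e_1,\qquad
\bar p=\frac1{12\tau}\sum_{t=0}^{T-1}\Pi_t,\qquad
\tilde d_j=d_j+\epsilon c\,\bar p.\tag{14}
$$

The sequence $\Pi_t$ is $T$-periodic. The correction in $\tilde d_j$ will compensate for the regularization, and we take $\epsilon$ small enough that its norm is below $1/2$.

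The channels are listed below, with $\bar G=2(24+\tau+\tau\bar\nu)$. The starter and the reserve belong to the second agent, and all others to the first. Clock indices are taken modulo $T$. The sixteen logic channels form four vectors $z,z^+,z^-,z^\circ\in\mathbb R^4$.

| Channel | $G_{0,a}$ | $G_{1,a}$ | $G_{2,a}$ | $\rho_a$ |
|---|---|---|---|---|
| cycle $w_1,\dots,w_{12}$ | $(\tilde d_{j,1}-\tilde d_{j,2})\mathbf e_1+\tilde d_{j,3}\mathbf e_2$ | $\tilde d_{j,2}\mathbf e_1$ | $0$ | $\bar\rho$ |
| clock $k_0$ | $-\delta\mathbf e_2$ | $\delta^2(\mathbf e_3+\mathbf e_4)$ | $0$ | $\delta$ |
| clock $k_1,\dots,k_{T-1}$ | $-\delta\mathbf e_2$ | $0$ | $0$ | $\delta$ |
| logic | $-\delta\mathbf e_2$ | $0$ | $0$ | $\delta/2$ |
| reader $r_i$, $i=1,2$ | $-\delta^2h\,\mathbf e_{2+i}$ | $0$ | $0$ | $\delta^4h$ |
| starter | $0$ | $\tau\bar\nu\mathbf e_2$ | $\tau\mathbf e_1$ | $1/\delta$ |
| reserve | $-\bar G(\mathbf e_1+\mathbf e_2)$ | $-\bar G(\mathbf e_1+\mathbf e_2)$ | $0$ | $1/\delta$ |

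The readers range over $[-\delta,\bar r]$, and all other channels over $[-\delta,1]$. The coupling bound is

$$
\bar b=\big(\epsilon^2,\ \epsilon^2,\ \delta^2(1-s_1),\ \delta^2(1-s_2)\big).
$$

The gates are as follows. Each right-hand side is evaluated one step earlier than the left-hand side.

$$
k_i\le\delta+k_{i-1},\qquad k_i\le\delta+z_4\quad(\text{all }i),\qquad k_0\le\tfrac32-k_0,\tag{15}
$$

$$
k_2\le\frac{\delta+r_2}{c's_2},\qquad k_2\le\frac{\delta+r_1}{c's_1},\qquad k_2\le\frac{\bar r-r_1}{\bar r-c's_1},\tag{16}
$$

$$
w_j\le\sum_{i\in J_j}(\delta+k_{i-1}),\tag{17}
$$

$$
z^\pm\le\Psi^\pm(z_{1:3}),\qquad z^\circ\le\mathbf 1-\tfrac12(z^+-z^-),\qquad z\le2K_0(\mathbf 1-z^\circ).\tag{18}
$$

Each affine piece of $\Psi^\pm$ is a separate gate. All gates are nonnegative on the input box and positive at the origin, and only (18) depends on the machine. To obtain rational data, we round the entries of $\tilde d_j$ and the reciprocals of the denominators in (16) upward by at most $\delta$. This is absorbed in the $O(\delta)$ terms below.

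By (8), the clock drives are $\lambda^{2,0}$, except that $k_0$ has drive $\lambda^{2,0}-\delta(\lambda^{3,1}+\lambda^{4,1})$. The logic drives are $2\lambda^{2,0}$. Writing $a(t)$ for the applied value of channel $a$, we obtain from (18) that

$$
z(t+3)=\Psi(z_{1:3}(t))\quad\text{if }\lambda^{2,0}_s\ge\tfrac12\text{ for }s=t+1,t+2,t+3.\tag{19}
$$

## Appendix C. Proof of Theorem 2

We first check the step size. The Hessians $H^i$ are diagonal, with entry $\rho_a$ for channel $a$ at each stage. Bounding norms by traces shows that $L-\epsilon$ is at most three times the total load. Each block has load at most $\kappa+2h+O(\delta)\le4\kappa$. Hence $L\le\kappa+12\kappa|\mathcal F|<1$, and $\alpha=1$ is admissible.

At any state in $\mathcal D$, set the readers to $\bar r$, the reserve to one and all other channels to zero. By the choice of $\bar G$, all entries of (7) are nonpositive. Thus $\Gamma_N=\mathcal D$. After one optimal move, (7) shows that $v=0$ is feasible, and hence optimal, at all later times. So optimal MPC gives $x_3=0$. This proves parts 1 and 2.

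Now fix a block $m$. Its residuals $g$ are bounded independently of $\delta$ and the machine, and so is the radius $\Lambda$ in (6). While the prices lie in that ball, the starter and reserve responses are $O(\delta)$, and every clock drive equals $\lambda^{2,0}+O(\delta)$.

The next lemma shows that the readers measure the budget exactly.

**Lemma 5.** For every budget $\ell$, every trajectory and all sufficiently large $t$,

$$
r_i(t)=c_\ell(\chi)\,[k_0(t-1)-1+s_i]_+,\qquad i=1,2.\tag{20}
$$

If $\lambda_{-1}=0$, this holds for all $t\ge0$.

*Proof.* Let $y=\lambda^{2+i,0}/\delta^2$ and $a_t=k_0(t-1)$. The response of $r_i$ is $\mathrm{clip}(y)$, the projection of $y$ onto $[-\delta,\bar r]$. During sample $t$, the variable $y$ therefore follows a scalar iteration of its own. It has the form in Lemma 1, with

$$
\psi'(y)=\epsilon y+h\,\mathrm{clip}(y)-(a_t-1+s_i).
$$

The minimizer is $[a_t-1+s_i]_+/\chi\le s_i/\chi$. As in (6), we eventually have

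$$
|y|\le\frac{3s_i}{\chi(1-\vartheta)}\le\frac14-s_i,
$$

and this holds from the start if $\lambda_{-1}=0$.

If $a_t\le3/4$, then $y-\psi'(y)\le|y|+a_t-1+s_i\le0$. The first iteration resets $y$ to zero, where it stays. This gives (20).

If $a_t>3/4$, the last gate in (15) gives $a_{t-1}<3/4$, so sample $t$ starts from $y=0$. If $a_t-1+s_i\le0$, then $y$ stays at zero. Otherwise, the iterates of (12) with forcing $a_t-1+s_i$ lie in $[0,2s_i/\chi]\subset[0,\bar r]$. Neither projection nor clipping acts, and (20) follows. □

**Lemma 6.** If $\ell\ne m$ or the machine is mortal, every trajectory of the block converges to the origin.

*Proof.* Consider only times after which the price bound (6) and the identity (20) hold. Say that a *pulse* occurs at $t$ if $k_0(t)>1-s_2$. By (15),

$$
k_0(t+T)\le k_i(t+i)+T\delta,\qquad0\le i<T.\tag{21}
$$

If there is no pulse at $t$, then $r_2(t+1)=0$, so $k_2(t+2)=O(\delta)$ by (16). By (21), there is no pulse at $t+T$. Hence either pulses eventually cease, or they occur at all large times in some residue class modulo $T$. We exclude the second case.

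Suppose $\ell\ne m$ and a pulse occurs at $t$. By (20),

$$
|r_1(t+1)-c's_1|\ge\Delta s_1-2s_2/\chi\ge\Delta s_1/2 .
$$

Now (13), (16) and (21) give $k_0(t+T)\le1-2s_2+O(\delta)$. There is no pulse at $t+T$, as required.

Suppose instead that the machine is mortal and pulses persist. By (21), at every large time $s$ some clock channel exceeds $2/3$. Its drive must also exceed $2/3$, so $\lambda_s^{2,0}\ge1/2$. Its gate in (15) gives $z_4(s-1)>0$. Thus (19) holds for all large $t$ and produces a trajectory of $\Phi$ on which $\varphi>0$. This contradicts Lemma 3(b).

Therefore pulses cease, and eventually $r_2=0$. By (15)–(17), all clock and cycle channels are eventually $O(\delta)$, as are the starter and the reserve. These are the only channels with nonzero columns in $G_1$ or $G_2$. For small $\delta$, the plan $v=0$ then satisfies all coupling constraints, so $S(x_t)=0$. Lemma 1 gives $\|\lambda_t\|\le\vartheta\|\lambda_{t-1}\|$. The drives, the inputs and the state all tend to zero. □

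**Lemma 7.** Let $\ell=m$, and suppose the machine runs for at least $n$ steps from some configuration, where $2\le n\le\infty$. There is a trajectory with $\lambda_{-1}=0$ that violates row 1 by at least $1/2$ at every time $t\le n$ with $t\equiv2\pmod T$.

*Proof. Initial state.* Take $\xi$ from Lemma 3(a), and define reference logic signals by

$$
z(t)=\Psi\big(\Phi^{\lfloor(t+4)/3\rfloor}(\xi)\big),\qquad t\ge-4,
$$

with $z^\pm$ and $z^\circ$ given by equality in (18). Then $z_4(t)=1$ for $-4\le t<n$. Use these signals at times $-2$ and $-1$. Set $k_{T-2}(-2)=k_{T-1}(-1)=1$, and set the starter to one at time $-1$. Set all other past inputs to zero. This state satisfies the gates.

We prove the following statements by induction on $t\le n$.

(A) $\lambda_t^{2,0}\ge2$, and $\|\pi_t-c\Pi_t\|_\infty\le1$ if $t\ge1$.

(B) The logic channels equal their references. Moreover, $k_i(t)=1$ for $i\equiv t\pmod T$, and $k_i(t)=O(\delta)$ otherwise.

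*Statement (B) follows from (A) at time $t$ and (B) at earlier times.* All clock and logic drives are at least one, so these channels take their largest allowed values. The logic therefore follows its reference. For $i\equiv t$, the gates in (15) are at least one. If $i=2$, then (20) gives $r_1(t-1)=c's_1$ and $r_2(t-1)=c's_2$, so the gates in (16) are also at least one. Hence $k_i(t)=1$.

At every time $0\le s\le t$ with $s\not\equiv2$, we have $r_2(s-1)=0$, so $k_2(s)\le\delta(1+1/(c's_2))$. For $i\not\equiv t$, follow the first gate of (15) backward from $k_i(t)$. Within $T$ steps one reaches such a value of $k_2$ or a zero initial value. Thus $|k_i(t)|\le\delta(T+1+1/(c's_2))$, uniformly in $t$.

*Statement (A) for $t=0,1$.* Let $\gamma_{t,l}$ denote the three entries of $g$ that update $\pi$, evaluated at iterate $l\in\{0,\dots,m\}$ of sample $t$. For $t=0,1$, the gates (17) are $O(\delta)$. By (7), for small $\delta$,

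$$
\|\gamma_{0,l}-\tau(0,1,\bar\nu)\|_\infty\le2\epsilon^2,\qquad\|\gamma_{1,l}-\tau(1,0,0)\|_\infty\le2\epsilon^2 .
$$

The projected recursion is continuous in $\epsilon$ and in its forcing. In the limit $\epsilon\to0$, the forcing is nonnegative and constant within each sample, so the projection has no effect. Therefore

$$
\pi_0\to c_m(0)\tau(0,1,\bar\nu),\qquad\pi_1\to c_m(0)\tau p_0=c_m(0)\Pi_1 .
$$

For $\tau\geq 3$ and small $\epsilon$, this proves (A) for $t=0,1$, with $\|\pi_1-c\Pi_1\|_\infty\le1/2$.

*Statement (A) for $t\ge2$.* The initial starter input has left the state. Apart from $O(\delta)$ terms, only the twelve cycle channels and $\bar b$ contribute to $\gamma_{t,l}$. Hence $\|\gamma_{t,l}\|_\infty\le C_0$ for an absolute constant $C_0$. For small $\epsilon$, we also have $1/2\le c\le c_m(0)+1$ and, by (A), $\epsilon\|\pi_{t-1}\|_\infty\le1$.

By (14), $\Pi_{t-1}$ is within distance one of $\tau p$ for some point $p$ on the cycle of Lemma 2. If $t\bmod T\in J_j$, we can take $p\in[p_{j-1},p_j]$. By Lemma 4(b), applied with $\epsilon$ in place of $\chi$, the unprojected iterates of sample $t$ remain within a distance $C'$ of $c\tau p$. The constant $C'$ depends only on $m$, and in particular not on $\tau$.

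Choose $\tau$ so large that $\tau/2\ge C'+2$. By induction on $l$, the projection is then inactive on these coordinates and $\pi^{(l)}\ge2\cdot\mathbf 1$. If $t\bmod T\in J_j$, Lemma 2 also gives

$$
\omega(\pi^{(l)},d_j)\le-\tau/16+C'',
$$

where $C''$ depends only on $m$. Choose $\tau$ so that the right-hand side is at most $-2\bar\rho$. For small $\epsilon$, it follows that $\omega(\pi^{(l)},\tilde d_j)\le-\bar\rho$.

Thus $w_j$ has drive at least one at every iterate, and by (B) its gate is at least one. Its response is exactly one. Every cycle channel that is not scheduled at time $t$ has response $O(\delta)$. By (7), (9) and (14), for small $\delta$,

$$
\big\|\gamma_{t,l}-(\Pi_t-\Pi_{t-1})-\epsilon cY_t\big\|_\infty\le2\epsilon^2,\qquad0\le l\le m.\tag{22}
$$

Here $Y_t=\iota_t\bar p+(\iota_{t-1}-\iota_t)\bar p_2\mathbf e_1$, where $\iota_t$ is the indicator of $t\bmod T\in\bigcup_jJ_j$.

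Let $e_t=\pi_t-c\Pi_t$. Lemma 4(b) and (22) give

$$
e_t=(1-\epsilon c)e_{t-1}+\epsilon c^2(Y_t-\Pi_{t-1})+o_t,\qquad\|o_t\|_\infty\le2C_m\epsilon^2 .
$$

By the choice of $\bar p$, the periodic sequence $Y_t-\Pi_{t-1}$ has mean zero. Its sums over intervals are therefore bounded by a constant $C_\tau$ independent of $\epsilon$. The weights $(1-\epsilon c)^{t-s}$ are monotone in $s$ and lie in $[0,1]$. Summation by parts yields

$$
\|e_t\|_\infty\le\tfrac12+\epsilon c^2C_\tau+2C_m\epsilon/c\le1
$$

for small $\epsilon$, uniformly in $t$. This completes the induction.

Finally, the first entry of $\gamma_{t,m}$ is the residual of row 1 under the applied input. If $t\equiv2\pmod T$, the first entry of $\Pi_t-\Pi_{t-1}$ is one. By (22), the residual is at least $1/2$ for small $\epsilon$. □

Lemma 6 and part 1 of Theorem 1 show that $\ell$ is stabilizing whenever $\ell\notin\mathcal F$ or the machine is mortal. For $\ell\in\mathcal F$, apply Lemma 7 to block $\ell$ and start the other blocks at the origin. This gives part 4, with $\bar T$ the largest period among the blocks. If the machine is not mortal, then $n=\infty$ gives infinitely many violations. Since $\bar b>0$, that trajectory cannot converge to the origin, which completes part 3. □

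## References

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1), 183–202.

Belgioioso, G., Liao-McPherson, D., Hudoba de Badyn, M., Pelzmann, N., Lygeros, J., and Dörfler, F. (2022). Stability and robustness of distributed suboptimal model predictive control. arXiv:2211.07341.

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E.N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1), 3–20.

Blondel, V.D., Bournez, O., Koiran, P., and Tsitsiklis, J.N. (2001). The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62(3), 442–462.

Fercoq, O. and Qu, Z. (2019). Adaptive restart of accelerated gradient methods under local quadratic growth condition. *IMA Journal of Numerical Analysis*, 39(4), 2069–2095.

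Giselsson, P. and Boyd, S. (2015). Metric selection in fast dual forward–backward splitting. *Automatica*, 62, 1–10.

Giselsson, P. and Rantzer, A. (2014). On feasibility, stability and performance in distributed model predictive control. *IEEE Transactions on Automatic Control*, 59(4), 1031–1036.

Hempel, A.B., Goulart, P.J., and Lygeros, J. (2015). Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control*, 60(4), 1064–1069.

Hooper, P.K. (1966). The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31(2), 219–234.

Korda, M. (2022). Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity. *IEEE Control Systems Letters*, 6.

Liao-McPherson, D., Nicotra, M.M., and Kolmanovsky, I. (2020). Time-distributed optimization for real-time model predictive control: stability, robustness, and constraint satisfaction. *Automatica*, 117, 108973.

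Liao-McPherson, D., Skibik, T., Leung, J., Kolmanovsky, I., and Nicotra, M.M. (2022). An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. *IEEE Transactions on Automatic Control*, 67(5), 2618–2625.

Löfberg, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64(20), 2354–2357.

Pierer von Esch, M., Völz, A., and Graichen, K. (2026). Asynchronous sensitivity-based distributed NMPC. arXiv:2607.03412.

Scokaert, P.O.M. and Rawlings, J.B. (1999). Feasibility issues in linear model predictive control. *AIChE Journal*, 45(8), 1649–1659.

Srikanthan, A., Karapetyan, A., Kumar, V., and Matni, N. (2024). Closed-loop analysis of ADMM-based suboptimal linear model predictive control. arXiv:2409.11351.

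Stomberg, G., Engelmann, A., Diehl, M., and Faulwasser, T. (2024). Decentralized real-time iterations for distributed NMPC. arXiv:2401.14898.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Zanelli, A., Tran-Dinh, Q., and Diehl, M. (2021). A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, 134, 109901.
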